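# The Exact Threshold for Demixing Sines and Spikes Using Multiple Measurement Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $K$ spectral lines from $L$ snapshots of $N$ sensors, each sensor being corrupted with probability $\rho$. Earlier guarantees for convex demixing in this model need $\rho$ to be small and hold up to unspecified constants. We find the threshold together with its constant. Let $\rho<1$, let $\delta>0$, and let $\Delta\ge 2.52/(N-1)$ be the frequency separation. We prove that group total variation minimization recovers
$$(1-\delta)\Big(N-\frac1\Delta\Big)\frac{\log(1/\rho)}{\log N}$$
lines once $L$ exceeds a constant depending only on $\rho$ and $\delta$. Conversely, no method recovers $(1+\delta)N\log(1/\rho)/\log N$ equispaced lines, even if it is given the frequencies and the corrupted sensors. For well-separated lines the convex program therefore reaches the information-theoretic limit. Snapshots are essential for this: for every fixed $L$, the program misses the limit by a constant factor, whatever its regularization parameter.

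## 1. Introduction

Spectral super resolution asks for the frequencies of a sum of sinusoids, given finitely many samples. It arises in radar, channel estimation and array processing. In these applications some sensors may fail or suffer interference, so the data are a mixture of sines and spikes.

Without spikes, Total Variation (TV) norm minimization is exact under a separation condition [2], which Fernandez-Granda [3] lowered to $2.52/(N-1)$. Missing samples were treated in [4]. Fernandez-Granda, Tang, Wang and Zheng [5] added an $\ell_1$ penalty for the spikes. Under random phases they proved exact demixing when the number $K$ of lines and the expected number $s$ of spikes are both $O(N/\log^2N)$.

For frequencies on a grid, Li [6] and Nguyen and Tran [7] allow a constant fraction of corruptions with $K=O(N/\log^2N)$. Off the grid, the Hankel approach of [8] allows a constant fraction with about $\sqrt N$ lines. Sharp demixing thresholds are known when one component is randomly rotated [9], a model that excludes sines and spikes.

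A sensor array usually provides Multiple Measurement Vectors (MMVs). Yang, Tang, Eldar and Xie [10] quantified their benefit for missing data. The closest work to ours is that of Maskan, Daei and Kahaei [1], who introduced the MMV demixing program studied here. Their Theorem 1 gives exact recovery with probability $1-\epsilon$ when
$$K,\ s\ \le\ C\,N\Big(\log\frac N\epsilon\Big)^{-1}\Big(1+\frac1L\log\frac{\sqrt LN^3}{\epsilon}\Big)^{-1}. \tag{1}$$

In this work we replace (1) by a condition with an optimal leading constant, valid for every outlier fraction below one. Two features of the usual dual certificate stand in the way.

First, the usual certificate has zero derivative at each frequency. This doubles the number of constraints and costs a factor of at least two in the matrix Chernoff bound. We impose only one real derivative condition per frequency, and we solve these conditions using the randomness of the amplitudes.

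Second, the polynomial generated by the outliers has peaks of order $\sqrt{\log N/L}$, which must be removed when $L$ is bounded. We remove them by repeated truncation in time and frequency. Repeated truncation goes back to [12, 13]. We carry it out by stopping the coordinates of a Brownian motion, an idea familiar from discrepancy theory [14]. Our converse uses the Dirac comb, as in [11].

Section 2 gives the model, Section 3 the results, and Section 4 the optimality conditions. Section 5 proves the main theorem and Section 6 concludes. Section 7 proves two lemmas and the converse.

**Notation.** $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a linear map. $X_n$ is the $n$th row of $X$, $\|X\|_{1,2}=\sum_n\|X_n\|$ and $\|X\|_{\infty,2}=\max_n\|X_n\|$. We write $(X;Y)$ for vertical stacking and use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(Y^HX)$. For a random vector, $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. Distances between frequencies wrap around. The letter $C$ denotes constants depending only on the parameter $\delta$ of Theorem 1.

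## 2. Problem Formulation

As in the proof in [1], let $N=2m+1$ and index the sensors by $|n|\le m$. We observe $Y\in\mathbb C^{N\times L}$ with rows
$$Y_n=\sum_{k=1}^Ke^{2\pi inf_k}x_k+Z_n,\qquad\text{that is,}\qquad Y=\mathcal F_NG+Z. \tag{2}$$
Here $\mathbb T=\{f_1,\dots,f_K\}\subset[0,1)$ is fixed, and $G$ is the vector measure with mass $x_k\in\mathbb C^{1\times L}\setminus\{0\}$ at $f_k$. The set $\Omega$ of nonzero rows of $Z$ contains each index independently with probability $\rho=s/N$.

The norms of the rows are arbitrary. Given $\Omega$, the directions $b_k=x_k/\|x_k\|$ and $r_n=Z_n/\|Z_n\|$, $n\in\Omega$, are independent. Each is of one of two types.

* **(S)** It is uniform on the unit sphere of $\mathbb C^L$.
* **(P)** Its entries have fixed moduli $\vartheta_1,\dots,\vartheta_L$, which may vary from row to row, and independent uniform phases.

The theorem of [1] is stated for type (P), and its proof uses a concentration bound for type (S). We cover both.

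The *effective number of snapshots* $L_*$ is the largest number in $[1,L]$ such that $\vartheta_l^2\le1/L_*$ in all rows of type (P). Thus $L_*=L$ for rows with i.i.d. complex Gaussian entries and for rows with entries of equal modulus. If only one snapshot is nonzero, then $L_*=1$. In all cases
$$\mathbb E\langle b_k,v\rangle^2\le\|v\|^2/L_*\qquad(v\in\mathbb C^{1\times L}). \tag{3}$$

## 3. Total Variation Norm Minimization

**Definition 1.** The set $\mathbb T$ is *$\Delta$-separated*, where $0<\Delta\le1$, if $|f_j-f_k|\ge\Delta$ for all $j\ne k$.

Let $\|\cdot\|_{\rm gTV}$ be the total variation of a $\mathbb C^{1\times L}$-valued measure with respect to the Euclidean norm. The program of [1] is
$$\min_{\tilde G,\tilde Z}\ \|\tilde G\|_{\rm gTV}+\lambda\|\tilde Z\|_{1,2}\quad\text{s.t.}\quad Y=\mathcal F_N\tilde G+\tilde Z. \tag{4}$$

**Theorem 1.** *For every $\delta\in(0,1/2]$ there are $\kappa_0,c\in(0,1)$ and $N_0$, depending only on $\delta$, with the following property. Let $N\ge N_0$ and $0<s\le(1-\delta)N$. Let $\epsilon\in(0,1)$ satisfy $\log(N/\epsilon)\le N^c$, and let $\mathbb T$ be $\Delta$-separated with $\Delta\ge2.52/(N-1)$. Suppose that*
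$$K\le(1-\delta)\Big(N-\frac1\Delta\Big)\frac{\log(N/s)}{\log(N/\epsilon)} \tag{5}$$
*and*
$$K\le cN\Big(1+\frac1{L_*}\log\frac N\epsilon\Big)^{-1}. \tag{6}$$
*Set $\lambda=\kappa/\sqrt N$, where $\kappa_0\le\kappa\le\min\{1,\kappa_0(N/s)^{1/4}\}$. Then $(G,Z)$ is the unique solution of (4) with probability at least $1-\epsilon$.*

For fixed $\rho$, a bounded number of snapshots makes (6) redundant. Put
$$K_*=\frac{N\log(1/\rho)}{\log N}.$$

**Corollary 1.** *Fix $\rho\in(0,1)$ and $\delta\in(0,1/2]$. There are $L_0$ and $\kappa$, depending only on $\rho$ and $\delta$, such that the following holds for large $N$. If $L_*\ge L_0$, $\Delta\ge3/(\delta N)$ and $K\le(1-\delta)K_*$, then (4) with $\lambda=\kappa/\sqrt N$ is exact with probability at least $1-N^{-\delta/3}$.*

*Proof.* Apply Theorem 1 with $\min\{\delta/3,1-\rho\}$ in place of $\delta$ and with $\epsilon=N^{-\delta/3}$. Condition (5) holds because $(1-\delta/3)^2/(1+\delta/3)\ge1-\delta$. Condition (6) holds for large $N$ if $L_0=4\log(1/\rho)/c$. ∎

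**Theorem 2.** *Fix $\rho\in(0,1)$ and $\delta>0$. Let $\mathbb T=\{k/K:0\le k<K\}$ with $K\le N$. Let the entries of the $x_k$ and of the $Z_n$, $n\in\Omega$, be i.i.d. standard complex Gaussians.*

*(a) For every $L$, any estimator that is given $Y$, $\mathbb T$ and $\Omega$ recovers $G$ with probability at most $\exp(-K\rho^{\lceil N/K\rceil})$. This tends to zero for $K=\lceil(1+\delta)K_*\rceil$.*

*(b) Fix $L$, let $\upsilon$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^{2L}$, and set*
$$I_L=-\log\min_{h\ge0}\big[(1-\rho)e^{-h}+\rho\,\mathbb Ee^{h\upsilon}\big].$$
*Then $0<I_L<\log(1/\rho)$. If $K=\lceil(1+\delta)I_LN/\log N\rceil$, then with probability tending to one there is no $\lambda>0$ for which $(G,Z)$ solves (4).*

**Remark.** For these values of $K$ the supports in Theorem 2 have $N\Delta\to\infty$, so they meet the separation condition of Corollary 1. Hence $K_*$ is the exact worst-case threshold over well-separated supports. Program (4) comes arbitrarily close to it with a number of snapshots independent of $N$, and no fixed number closes the gap. At the smallest separation allowed, the constant in (5) is still within a factor $1.66$ of the converse, apart from $\delta$.

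Theorem 1 allows the choice $\lambda=1/\sqrt N$ of [1] whenever $s\le\kappa_0^4N$. Even with $L_*=1$, conditions (5) and (6) follow from (1) with a small constant. So Theorem 1 contains [1, Theorem 1] in the range $\log(N/\epsilon)\le N^c$. It also allows $K$ proportional to $N$ when $s\le N^{1-a}$ for a fixed $a>0$, $\epsilon=1/N$ and $L_*\ge\log N$. Condition (1) never allows this.

## 4. Dual Problem

Let $a(f)=N^{-1/2}(e^{2\pi inf})_{|n|\le m}$ and $A=[a(f_1),\dots,a(f_K)]$. For a matrix $X$ with $N$ rows, the dual atomic norm is
$$\|X\|_*=\sup_f\|a(f)^HX\|.$$
For $\lambda=\kappa/\sqrt N$, the dual of (4) maximizes $N^{-1/2}\langle\Gamma,Y\rangle$ subject to $\|\Gamma\|_*\le1$ and $\|\Gamma\|_{\infty,2}\le\kappa$. The following criterion is standard [1, 5].

**Lemma 1.** *Suppose that the rows of $A$ outside $\Omega$ have rank $K$. Suppose also that $\Gamma\in\mathbb C^{N\times L}$ and $Q(f)=a(f)^H\Gamma$ satisfy*
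$$Q(f_k)=b_k\ \ (k\le K),\qquad\|Q(f)\|<1\ \ (f\notin\mathbb T), \tag{7}$$
$$\Gamma_n=\kappa r_n\ \ (n\in\Omega),\qquad\|\Gamma_n\|<\kappa\ \ (n\notin\Omega). \tag{8}$$
*Then $(G,Z)$ is the unique solution of (4).*

*Proof.* Every feasible pair satisfies
$$N^{-1/2}\langle\Gamma,Y\rangle=\int\langle Q,d\tilde G\rangle+N^{-1/2}\langle\Gamma,\tilde Z\rangle\le\|\tilde G\|_{\rm gTV}+\lambda\|\tilde Z\|_{1,2},$$
with equality for $(G,Z)$. By the strict inequalities, equality forces $\tilde G$ to be supported on $\mathbb T$ and $\tilde Z$ on $\Omega$. The rank condition then gives $\tilde G=G$, and hence $\tilde Z=Z$. ∎

## 5. Proof of Theorem 1

The constants are chosen in this order: $\kappa_0$, an auxiliary $\eta\in(0,1/2)$, $c$, and $N_0$. The constants $C$ do not depend on these choices. Put
$$\Lambda=\log\frac N\epsilon,\qquad q=3\Lambda,\qquad\theta^2=1+\frac\Lambda{L_*},\qquad\omega=\max\{\rho,1/\Lambda\}^{1/4},$$
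$$\nu^2=\frac{K+\Lambda}N,\qquad\zeta^2=\frac{\rho K+\Lambda}N,\qquad u=\nu^2\Lambda.$$
For small $c$ and large $N$, the hypotheses give
$$\nu^2\theta^2\le2c,\qquad\zeta^2\Lambda(1+u)\le C,\qquad\kappa\omega\le\kappa_0. \tag{9}$$
The first bound follows from (6), and the last from the range of $\kappa$. For the middle one, (5) gives $K\Lambda/N\le\log(1/\rho)$, so its left side is at most $\rho\log(1/\rho)(2+\log(1/\rho))+\Lambda^2(1+\Lambda)/N$.

Let $\dot A=N^{-1}[a'(f_1),\dots,a'(f_K)]$ and $V=[A,\dot A]$. The Montgomery–Vaughan inequality [15] states that, for $n$ ranging over any $N'$ consecutive integers,
$$\Big|\sum_n\Big|\sum_kv_ke^{2\pi inf_k}\Big|^2-N'\|v\|^2\Big|\le\frac{\|v\|^2}\Delta. \tag{10}$$
Hence $\|V\|\le C$. Also $\|V\|_{\infty,2}\le C\sqrt{K/N}$. Let $\mathcal G$ be a grid of $8N$ equispaced frequencies. Bernstein's polynomial inequality gives
$$\|V^HX\|_{\infty,2}\le\pi\|X\|_*,\qquad\|X\|_*\le2\max_{f\in\mathcal G}\|a(f)^HX\|. \tag{11}$$

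We start from the known certificate for data without outliers.

**Lemma 2** (Fernandez-Granda [3]). *Let $m\ge10^3$ and $\Delta\ge1.26/m$. There are an absolute constant $c_0>0$ and a deterministic $\Psi\in\mathbb C^{N\times2K}$ with $V^H\Psi=I$ such that*
$$\|\Psi\|\le C,\qquad\|\Psi\|_{\infty,2}\le C\sqrt{K/N},\qquad\sup_f\|a(f)^H\Psi\|_1\le C, \tag{12}$$
$$\sum_{k=1}^K|(a(f)^H\Psi)_k|\le1-c_0\min\{1,N^2\operatorname{dist}(f,\mathbb T)^2\}. \tag{13}$$

This is the construction of [3, Proposition 2.3 and Section 4] in matrix form; it also underlies [1, 5]. Its kernel $\bar K$ is the product of the normalized Dirichlet kernels of orders $0.247m$, $0.339m$ and $0.414m$. The coefficients of $\bar K$ satisfy $0\le\bar k_n\le C/N$. We take two facts from [3].

* The Hermitian interpolation matrix $\bar D=NV^H\operatorname{diag}(\bar k)V$ satisfies $\|\bar D^{-1}\|_{\infty\to\infty}\le C$.
* The interpolant of any unimodular values on $\mathbb T$, with zero derivatives there, is bounded in modulus by the right side of (13).

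Set $\Psi=N\operatorname{diag}(\bar k)V\bar D^{-1}$. The first fact and the decay $|\bar K(f)|+|\bar K'(f)|/N\le C(1+N|f|)^{-3}$ give (12). Maximizing over the unimodular values in the second gives (13).

The next two lemmas are proved in Section 7. The first moves $\Psi$ onto the clean sensors. It keeps the interpolated values exact but allows an error in the derivatives.

**Lemma 3.** *With probability at least $1-\epsilon/4$, the rows of $A$ outside $\Omega$ have rank $K$, and there is $U\in\mathbb C^{N\times2K}$, determined by $\Omega$, with the following properties. Its rows in $\Omega$ vanish, and*
$$A^HU=[I,0],\qquad\|U\|_{\infty,2}\le C\nu,\qquad\|U-\Psi\|_*\le C\zeta.$$
*Moreover, $R=\dot A^H(U-\Psi)$ satisfies $\|R\|^2\le Cu/(1+u)$.*

The second lemma extends the outlier directions to a matrix whose polynomial is bounded. Let $B$ be the matrix with rows $b_k$.

**Lemma 4.** *With probability at least $1-\epsilon/4$ over $\Omega$, there is $W\in\mathbb C^{N\times L}$, a function of $\Omega$ and $(r_n)$, with $W_n=r_n$ on $\Omega$ and such that, conditionally on $\Omega$,*
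$$\Big\|\max_{n\notin\Omega}\|W_n\|\Big\|_{L^q}\le\frac16,\qquad\big\|\,\|W\|_*\big\|_{L^q}\le C\omega. \tag{14}$$
*In addition, for fixed row vectors $y$ and fixed real-linear maps $\mathcal T$ into a Euclidean space,*
$$\|yW\|_{L^q}\le C\theta\|y\|,\qquad\|yB\|_{L^q}\le C\theta\|y\|,\qquad\|\mathcal TW\|_{L^q}\le C\sqrt q\,\|\mathcal T\|_{\rm HS}. \tag{15}$$

Fix an $\Omega$ for which both lemmas hold. Then $W$ and $B$ are independent. Define real-linear maps $\mathcal R:\mathbb C^{2K\times L}\to\mathbb R^K$ and $\mathcal J:\mathbb R^K\to\mathbb C^{2K\times L}$ by
$$(\mathcal RX)_k=\langle R_kX,b_k\rangle,\qquad\mathcal J\beta=(0;\operatorname{diag}(\beta)B).$$
The map $\mathcal J$ is an isometry. The map $\mathcal R$ records the part of the derivative error that is parallel to $b_k$. It is small even when $R$ is not.

**Proposition 1.** *The event $\mathcal B=\{\|\mathcal R\|^2\le\eta^2/(1+u)\}$ has probability at least $1-e^{-2\Lambda}$.*

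*Proof.* Let $P_k$ be independent positive semidefinite matrices with $\|P_k\|\le b$, and let $P=\sum_k\mathbb EP_k$ satisfy $\|P\|\le\mu$. Then
$$\mathbb P\Big\{\Big\|\sum_kP_k\Big\|\ge t\Big\}\le2\Big(1+\frac{\operatorname{tr}P}\mu\Big)\Big(\frac{e\mu}t\Big)^{t/b}\qquad(t\ge\mu+b).$$
This is [17, Theorem 7.2.1], applied after adding one coordinate on which the upper bound for the mean equals $\mu$.

Take $P_k$ to be the rank-one operator $X\mapsto\langle X,R_k^Hb_k\rangle R_k^Hb_k$, so that $\sum_kP_k=\mathcal R^*\mathcal R$. By (11) and Lemma 3,
$$\|P_k\|=\operatorname{tr}P_k=\|R_k\|^2\le b:=C\zeta^2.$$
By (3), Lemma 3 and $u/L_*\le\nu^2\theta^2\le2c$,
$$\|P\|\le\|R\|^2/L_*\le\mu:=Cc/(1+u).$$
Let $t=\eta^2/(1+u)$. Then (9) gives $t/b\ge\eta^2\Lambda/C$. In particular $t\ge\mu+b$ for small $c$ and large $N$. The failure probability is at most $N^2(Cc/\eta^2)^{\eta^2\Lambda/C}$. This is at most $e^{-2\Lambda}$ if $c$ is small enough in terms of $\eta$. ∎

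We now construct the certificate. On $\mathcal B$ we have $\|\mathcal R\mathcal J\|\le1/2$, so we may set
$$X^0=(B;0)-\kappa V^HW,\qquad\beta=-(I+\mathcal R\mathcal J)^{-1}\mathcal RX^0.$$
Off $\mathcal B$, keep $X^0$ and set $\beta=0$. Define
$$X=X^0+\mathcal J\beta,\qquad\Gamma=\kappa W+UX,\qquad Q(f)=a(f)^H\Gamma.$$
Then $\Gamma_n=\kappa r_n$ on $\Omega$. Since $A^HU=[I,0]$ and $\dot A^HU=[0,I]+R$,
$$A^H\Gamma=B,\qquad\dot A^H\Gamma=\operatorname{diag}(\beta)B+RX.$$
On $\mathcal B$ we have $\beta=-\mathcal RX$, and therefore
$$Q(f_k)=b_k,\qquad\langle Q'(f_k),b_k\rangle=0. \tag{16}$$

**Proposition 2.** *Every fixed row vector $y\in\mathbb C^{2K}$ with $\|y\|\le C\nu$ satisfies $\|yX\|_{L^q}\le C(\sqrt c+\eta)$.*

*Proof.* By (15) and (9), $\|yX^0\|_{L^q}\le C\nu\theta\le C\sqrt c$.

Next, $y\mathcal J\beta=-\mathcal TX^0$, where
$$\mathcal T=\mathbf 1_{\mathcal B}\;y\mathcal J(I+\mathcal R\mathcal J)^{-1}\mathcal R.$$
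The map $\beta\mapsto y\mathcal J\beta$ has Hilbert–Schmidt norm at most $\|y\|$. Hence $\|\mathcal T\|_{\rm HS}\le2\eta\|y\|/\sqrt{1+u}$.

The map $\mathcal T$ depends on $B$, but it is unchanged when $B$ is replaced by $\operatorname{diag}(\varepsilon)B$ with $\varepsilon\in\{\pm1\}^K$. Indeed, $\mathcal J$ becomes $\mathcal J\operatorname{diag}(\varepsilon)$ and $\mathcal R$ becomes $\operatorname{diag}(\varepsilon)\mathcal R$. This replacement also preserves the law of $B$. So $\mathcal T(B;0)$ has the law of $\sum_k\varepsilon_k\mathcal T(e_kb_k)$ with independent random signs.

The matrices $e_kb_k$ are orthonormal. Conditionally on $B$, Khintchine's inequality therefore bounds the $L^q$ norm of this sum by $\sqrt q\|\mathcal T\|_{\rm HS}$. Also conditionally on $B$, (15) bounds the $L^q$ norm of $\mathcal T(V^HW)$ by $C\sqrt q\|\mathcal T\|_{\rm HS}$. Thus
$$\|\mathcal TX^0\|_{L^q}\le C\eta\nu\sqrt{\Lambda/(1+u)}\le C\eta.\qquad∎$$

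It remains to check the strict inequalities in (7) and (8). Markov's inequality gives $\mathbb P\{\|\xi\|>e\|\xi\|_{L^q}\}\le e^{-3\Lambda}$. Apply it to (14). Apply it also to Proposition 2, with $y$ running over the rows of $U$ and the vectors $a(f)^H(U-\Psi)$, $f\in\mathcal G$. Except with probability $(9N+2)e^{-3\Lambda}$, we obtain
$$\max_{n\notin\Omega}\|W_n\|\le\tfrac12,\qquad\|W\|_*\le C\omega,\qquad\|UX\|_{\infty,2}+\|(U-\Psi)X\|_*\le C(\sqrt c+\eta).$$
For $n\notin\Omega$ this gives $\|\Gamma_n\|\le\kappa/2+C(\sqrt c+\eta)$. This is less than $\kappa$ once $\eta$ and $c$ are small in terms of $\kappa_0$, which proves (8).

Let $\bar Q(f)=a(f)^H\Psi(B;0)$. Then
$$Q(f)-\bar Q(f)=a(f)^H\big[\kappa W+\Psi(\mathcal J\beta-\kappa V^HW)+(U-\Psi)X\big].$$
By (11), $\|V^HW\|_{\infty,2}\le C\omega$ and $|\beta_k|\le\|R_kX\|\le\pi\|(U-\Psi)X\|_*$. Together with (12) and (9), this yields
$$\sup_f\|Q(f)-\bar Q(f)\|\le\eta':=C(\kappa_0+\sqrt c+\eta).$$

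We may assume $\eta'\le1$. The real trigonometric polynomial $p=\|Q\|^2-\|\bar Q\|^2$ has degree less than $N$ and satisfies $|p|\le3\eta'$. By (16), $p$ and $p'$ vanish on $\mathbb T$. Bernstein's inequality gives $|p''|\le CN^2\eta'$, so
$$|p(f)|\le C\eta'\min\{1,N^2\operatorname{dist}(f,\mathbb T)^2\}.$$
By (13), $\|\bar Q(f)\|^2\le1-c_0\min\{1,N^2\operatorname{dist}(f,\mathbb T)^2\}$. Choosing the constants so that $C\eta'<c_0$ proves (7).

The total failure probability is at most $\epsilon/2+e^{-2\Lambda}+(9N+2)e^{-3\Lambda}\le\epsilon$. Lemma 1 completes the proof. ∎

## 6. Conclusion and Future Work

For well-separated lines and any outlier fraction $\rho<1$, the limit of exact demixing is $N\log(1/\rho)/\log N$. Program (4) reaches any fixed fraction of it with a bounded number of snapshots.

Three questions are left open. We do not know whether the term $1/\Delta$ in (5) is needed when $N\Delta$ is bounded. For fixed $L$, Theorem 2(b) gives only an upper bound on the constant achieved by (4). Finally, our $L_0$ and $N_0$ are large, and we have not tried to optimize them.

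## 7. Proofs

Throughout, $D$ is the diagonal matrix with $D_{nn}=\mathbf 1_{\{n\notin\Omega\}}/(1-\rho)$. Thus $\mathbb ED=I$ and $\|D\|\le1/\delta$.

### 7.1. Proof of Lemma 3

#### 7.1.1. A nearly flat window

Fix a smooth function $w_0:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to one for $|t|\le1/2-\delta/32$. Let $w=\operatorname{diag}(w_0(n/N))$ and $\Phi=A^HwA$. Apply (10) to the indices where the window equals one. Since $1/(N\Delta)<0.4$, for large $N$ we get
$$\Phi\succeq\mu I,\qquad\mu:=\Big(1-\frac\delta4\Big)\Big(1-\frac1{N\Delta}\Big)\ge\frac12.$$
Poisson summation gives $|a(f)^Hwa(f')|\le C(1+N|f-f'|)^{-3}$. We claim that
$$\alpha(f):=a(f)^HwA\Phi^{-1}\quad\text{satisfies}\quad\sup_f\|\alpha(f)\|_1\le C. \tag{17}$$

We use a commutator argument in the style of [18]. Fix $k$ and let $S=\operatorname{diag}_j(N|f_j-f_k|)$. The $(i,j)$ entry of $[S,\Phi]$ is at most $C(1+N|f_i-f_j|)^{-2}$ in modulus. By separation and Schur's test, $\|[S,\Phi]\|\le C$. Since $Se_k=0$,
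$$S\Phi^{-1}e_k=-\Phi^{-1}[S,\Phi]\Phi^{-1}e_k,$$
and so $\|(I+S)\Phi^{-1}e_k\|\le C$. As $\sum_j(1+S_{jj})^{-2}\le C$, Cauchy–Schwarz gives $\|\Phi^{-1}e_k\|_1\le C$. Now (17) follows, because $\Phi$ is Hermitian and $\|a(f)^HwA\|_1\le C$.

#### 7.1.2. The smallest eigenvalue

This step produces the constant in (5). Let $v_n=\sqrt{w_{nn}}\,A_n^H$, so that $\|v_n\|^2\le K/N$ and $\sum_nv_nv_n^H=\Phi$. We have
$$\Phi_\Omega:=A^HDwA\succeq\sum_{n\notin\Omega}v_nv_n^H.$$
The function $\psi(h)=\log(\rho+(1-\rho)e^{-h})$ is convex and vanishes at zero. Hence $\psi(th)\le t\psi(h)$ for $t\in[0,1]$, which gives
$$\log\mathbb E\exp\Big(-\frac{hN}K\mathbf 1_{\{n\notin\Omega\}}v_nv_n^H\Big)\preceq\frac NK\psi(h)\,v_nv_n^H\qquad(h>0).$$
For independent Hermitian matrices $P_n$, the matrix Laplace bound [16, Theorem 3.6] states that
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_nP_n\Big)\ge t\Big\}\le e^{-t}\operatorname{tr}\exp\Big(\sum_n\log\mathbb Ee^{P_n}\Big).$$
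Since $\psi(h)<0$, it yields
$$\mathbb P\{\lambda_{\min}(\Phi_\Omega)\le\gamma\}\le K\exp\Big(\frac NK\big(h\gamma+\mu\psi(h)\big)\Big).$$

Take $h=\log(1/\rho)+\log(8/\delta^2)$. Since $\log(1/\rho)\ge\delta$, we have $h\le C\log(1/\rho)$ and
$$\psi(h)\le\log\rho+\delta^2/8\le-(1-\delta/8)\log(1/\rho).$$
Choose $\gamma>0$, depending only on $\delta$, so that $h\gamma\le(\delta/16)\log(1/\rho)$. The exponent is then at most
$$-(1-\delta/4)^2\,\frac{N-1/\Delta}K\,\log\frac1\rho\ \le\ -\Lambda,$$
by (5). So $\|\Phi_\Omega^{-1}\|\le C$, except with probability $Ke^{-\Lambda}\le c\epsilon$. This also gives the rank statement.

#### 7.1.3. The matrix $U$

Let $E=(D-I)\Psi$ and $E'=(D-I)wA$. For fixed $f$, the quantity $\|a(f)^HE\|$ is a convex function of the indicators of $\Omega$, with Lipschitz constant $C/\sqrt N$. Its second moment is
$$\frac\rho{1-\rho}\cdot\frac{\|\Psi\|_F^2}N\le\frac{C\rho K}N.$$
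The same bounds hold for $E'$. A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [19, Theorem 6.10]. With (11), this gives
$$\|E\|_*+\|E'\|_*\le C\zeta, \tag{18}$$
except with probability $16Ne^{-3\Lambda}$.

The matrix $V^HE$ is a sum of independent centered matrices of norm at most $CK/N$, with matrix variance at most $CK/N$. The matrix Bernstein inequality [16, Theorem 1.6] gives $\|V^HE\|\le C(\sqrt u+u)$, except with probability $4Ke^{-3\Lambda}$. Since always $\|V^HE\|\le C$, we get
$$\|V^HE\|^2\le Cu/(1+u). \tag{19}$$

Define
$$U=D\Psi-DwA\,\Phi_\Omega^{-1}A^HE.$$
Its rows in $\Omega$ vanish, $\|U\|_{\infty,2}\le C\sqrt{K/N}$, and $A^HU=A^H\Psi=[I,0]$. Since $U-\Psi=E-DwA\Phi_\Omega^{-1}A^HE$, we have $\|R\|\le C\|V^HE\|$. So (19) gives the bound on $R$.

Finally, $\Phi_\Omega=\Phi+A^HE'$ implies
$$a(f)^HDwA\,\Phi_\Omega^{-1}=\alpha(f)+\big(a(f)^HE'-\alpha(f)A^HE'\big)\Phi_\Omega^{-1}.$$
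By (17) and (18), the last term has norm at most $C\zeta$, and also $\|\alpha(f)A^HE\|\le C\zeta$. Hence $\|U-\Psi\|_*\le C\zeta$. The failure probabilities sum to less than $\epsilon/4$. ∎

### 7.2. Proof of Lemma 4

#### 7.2.1. Passing to Brownian motion

Each direction can be realized as a function of a Gaussian row $g$ whose conditional mean, given the direction, is that direction. To see this, let $\mathsf n$ be a standard complex Gaussian row.

* For type (S), the direction is $\mathsf n/\|\mathsf n\|$ and $g=\mathsf n/\mathbb E\|\mathsf n\|$.
* For type (P), the direction has entries $\vartheta_l\mathsf n_l/|\mathsf n_l|$, and $g_l=2\vartheta_l\mathsf n_l/\sqrt\pi$.

In both cases the entries of $g$ are independent, their variances are at most $2/L_*$, and the variances sum to at most $2$.

Given $\Omega$, let $g(t)$, $0\le t\le1$, be an $N\times L$ Brownian motion whose rows at time one are these Gaussian rows for $n\in\Omega$, and zero otherwise. For a bounded predictable row vector $h(t)$, put $h_*=\sup_t\|h(t)\|$. We claim that
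$$\Big\|\int_0^1h\,dg\Big\|_{L^q}\le C\theta\,\|h_*\|_{L^q}. \tag{20}$$

We use the Burkholder–Davis–Gundy inequality in the form $\|\sup_t|\mathsf M_t|\|_{L^p}\le C\sqrt p\,\|[\mathsf M]^{1/2}\|_{L^p}$, valid for real continuous martingales starting at zero and $p\ge2$ [20]. Let $\xi(t)=\int_0^th\,dg$ and $\xi_*=\sup_t\|\xi(t)\|$. Itô's formula gives
$$\xi_*^2\le2h_*^2+2\sup_t\Big|\int_0^t\langle\xi,d\xi\rangle\Big|.$$
The last integral has quadratic variation at most $2\xi_*^2h_*^2/L_*$. Taking $L^{q/2}$ norms,
$$\|\xi_*\|_{L^q}^2\le2\|h_*\|_{L^q}^2+C\sqrt{q/L_*}\,\|\xi_*\|_{L^q}\|h_*\|_{L^q},$$
and (20) follows. The same argument for the rows of $B$, with constant $h$ and Jensen's inequality, gives the bound on $yB$ in (15).

We shall construct $\widetilde W=\int_0^1H\,dg$, with $H(t)$ a bounded predictable $N\times N$ matrix. It will agree with $g(1)$ on $\Omega$, satisfy (14), and obey
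$$\big\|\sup_t\|yH(t)\|\big\|_{L^q}\le C\|y\|\qquad\text{for every fixed }y. \tag{21}$$

This suffices. By (20) and (21), $\widetilde W$ satisfies the first bound in (15). For a fixed $N\times L$ matrix $P$, the variable $\langle P,\widetilde W\rangle$ is the final value of a martingale with quadratic variation at most $2\sup_t\|P^HH(t)\|_F^2$. Apply (21) to each row of $P^H$, and then use the Minkowski and Burkholder–Davis–Gundy inequalities. This gives $\|\langle P,\widetilde W\rangle\|_{L^q}\le C\sqrt q\|P\|_F$. Summing squares over the coordinates of $\mathcal T$ gives the last bound in (15).

Finally, $W=\mathbb E[\widetilde W\mid\Omega,(r_n)]$ equals $r_n$ on $\Omega$ and inherits all these bounds by Jensen's inequality.

#### 7.2.2. Splitting the array

The edge set $\{n:m-|n|<d_0\}$, where $d_0$ is the least power of two with $d_0\ge\sqrt N$, has at most $4\sqrt N$ elements. For each power of two $d\ge d_0$, split $\{n:d\le m-|n|<2d\}$ into at most two nonempty intervals $\mathcal I$, each with at most $d$ elements.

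For each such interval let $J=\{n:\operatorname{dist}(n,\mathcal I)\le d/2\}$ and $M=|J|$. Then $J\subset[-m,m]$ and $\sqrt N\le d\le M\le2d$. Each index lies in at most six of the sets $J$, and $\sum_J\sqrt{M/N}\le C$.

Fix one pair $(\mathcal I,J)$. Matrices with rows indexed by $J$ are extended by zero when needed. Let $F$ be the unitary discrete Fourier matrix on $J$, and let $\ell=\lceil\log_2\Lambda\rceil$.

For $0\le j\le\ell$, define a diagonal cutoff $\varphi_j$ as a function of $\operatorname{dist}(n,\mathcal I)$. It equals one up to $(1-2^{-j})d/2$, vanishes from $(1-2^{-j-1})d/2$ on, and is linear in between. Thus $\varphi_0=1$ on $\mathcal I$, and $\varphi_{j+1}=1$ on the support of $\varphi_j$.

The second differences of $\varphi_j$ have absolute sum at most $C2^j/M$. So its Fourier transform at $f$ is at most $M\min\{1,C2^j(M|f|)^{-2}\}$ in modulus. Summing over the $M$ Fourier frequencies gives, for every $z\in\mathbb C^{M\times L}$,
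$$\|\varphi_jF^Hz\|_*\le C2^{j/2}\sqrt{M/N}\,\|z\|_{\infty,2}. \tag{22}$$

With $D$ restricted to $J$, define
$$\Pi_j=\begin{pmatrix}F(I-D)\varphi_jF^H&F\\ D\varphi_jF^H&0\end{pmatrix}.$$
We have $\|\Pi_j\|\le C_1$ for some $C_1=C_1(\delta)\ge2$. Each entry of the upper left block is an average of $M$ independent, bounded, centered variables. The other entries are at most $\delta^{-1}M^{-1/2}$ in modulus. Since $M\ge\sqrt N$ and $\Lambda\le N^c$, Hoeffding's inequality and a union bound show that, with probability at least $1-\epsilon/4$, for all $J$ and all $j\le\ell$,
$$\text{all entries of }\Pi_j\text{ have modulus at most }M^{-2/5},\qquad|\mathcal I\cap\Omega|\le2\omega^4M. \tag{23}$$
Fix such an $\Omega$.

#### 7.2.3. Repeated truncation

Put $C_2=\sqrt2e^6$ and $\Theta=200C_1C_2$. Define
$$\tau_0=2\omega\Theta^2,\qquad\tau_j=\frac{\omega2^{-j}}{100}\ \ (j\ge1),\qquad\gamma_j=\omega\Theta^{-j-2},\qquad\sigma_j=\gamma_j\tau_j.$$
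The choice of $\Theta$ ensures that
$$C_2C_1^{j+1}\gamma_j^2\le\sigma_{j+1}\qquad(j\ge0). \tag{24}$$

We define continuous martingales $\xi^j=(z^j;p^j)$ with $2M$ rows. The block $z^j$ lives in frequency and the block $p^j$ in time. Let $g^{\mathcal I}$ be $g$ with the rows outside $\mathcal I$ set to zero. Let $\bar\xi^j=(\bar z^j;\bar p^j)$ be obtained from $\xi^j$ by stopping each row when its norm first reaches $\tau_j$. Set
$$\xi^0=(Fg^{\mathcal I};0),\qquad\xi^{j+1}=\Pi_j(\xi^j-\bar\xi^j)\quad(0\le j\le\ell).$$

Write $v^j=F^Hz^j$. The recursion reads
$$v^{j+1}=(I-D)\varphi_jF^H(z^j-\bar z^j)+p^j-\bar p^j,\qquad p^{j+1}=D\varphi_jF^H(z^j-\bar z^j).$$
By induction, $v^j$ and $p^j$ are supported where $\varphi_j=1$. Therefore
$$(v^j+p^j)-(v^{j+1}+p^{j+1})=\varphi_jF^H\bar z^j+\bar p^j.$$
Summing over $j$ gives two expressions for one matrix, evaluated at time one:
$$\widetilde W^J:=g^{\mathcal I}-\sum_{j=1}^\ell\bar p^j-p^{\ell+1}=\sum_{j=0}^\ell\varphi_jF^H\bar z^j+v^{\ell+1}. \tag{25}$$
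The first expression will control the rows and the second the polynomial. All $p^j$ vanish on $\Omega$, so $\widetilde W^J=g^{\mathcal I}(1)$ there.

Let $\chi_j(t)$ be the diagonal projection onto the rows of $\xi^j$ stopped strictly before time $t$. It is predictable and increases with $t$. We have $\xi^j=\int H_j\,dg$, where $H_0$ restricts to $\mathcal I\cap\Omega$ and then applies $(F;0)$, and
$$H_{j+1}=\Pi_j\chi_jH_j,\qquad\|H_j\|\le C_1^j.$$

#### 7.2.4. Few rows are stopped

Let $\mathcal E_j$ be the event that $\|H_j(t)\|_{\infty,2}\le\sigma_j$ for all $t$. We claim that, for $j\le\ell$ and a fixed nonzero row vector $y$ with $\|y\|\le1$,
$$\mathbb P\big(\mathcal E_j\cap\{\|y\chi_j(1)\|>C_2\gamma_j^2\}\big)\le\exp\big(-M^{-1/100}\|y\|_\infty^{-2}\big). \tag{26}$$

Consider
$$\Xi(t)=\sum_i|y_i|^2\big(\sigma_j^2+\|\bar\xi_i^j(t)\|^2\big)^2.$$
The Hessian of $x\mapsto(\sigma^2+\|x\|^2)^2$ is at most $12(\sigma^2+\|x\|^2)I$. On $\mathcal E_j$, the covariance rate of each row has trace at most $2\sigma_j^2$. So on $\mathcal E_j$ the Itô drift of $e^{-12t}\Xi(t)$ is nonpositive.

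The gradient of $\Xi$ with respect to row $i$ has norm at most $8\tau_j^3|y_i|^2$. Hence, on every path, the martingale part of $e^{-12t}\Xi(t)$ has quadratic variation at most $128C_1^{2j}\tau_j^6\|y\|_\infty^2$. Its final value exceeds $\sigma_j^4$ with probability at most
$$\exp\Big(-\frac{\gamma_j^8\tau_j^2}{256\,C_1^{2j}\|y\|_\infty^2}\Big).$$
Since $j\le\lceil\log_2\Lambda\rceil$ and $\omega\ge\Lambda^{-1/4}$, the coefficient of $\|y\|_\infty^{-2}$ is at least $\Lambda^{-C}$. For small $c$, this is at least $M^{-1/100}$.

Outside this exceptional event, on $\mathcal E_j$,
$$\tau_j^4\|y\chi_j(1)\|^2\le\Xi(1)\le2e^{12}\sigma_j^4.$$
This proves (26).

The event $\mathcal E_0$ always holds, by (23). Apply (26) to the rows of $\Pi_j/C_1$ and use (23) and (24). This gives
$$\mathbb P(\mathcal E_j\setminus\mathcal E_{j+1})\le2M\exp(-M^{0.79}). \tag{27}$$

#### 7.2.5. The corrections are small in each fixed direction

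We now show that, for every fixed row vector $y$ and $1\le j\le\ell$,
$$\big\|\sup_t\|y\chi_jH_j\|\big\|_{L^q}\le\omega2^{-j}\|y\|. \tag{28}$$
Assume $\|y\|=1$. Let $S=\{i:|y_i|>M^{-1/10}\}$, so that $|S|\le M^{1/5}$. Write $y_{S'}$ for $y$ with the entries outside a set $S'$ replaced by zero. We work on $\mathcal E_{j-1}\cap\mathcal E_j$.

For the small entries, (26) gives
$$\sup_t\|y_{S^c}\chi_jH_j\|\le C_2\gamma_j^2C_1^j,$$
except with probability $\exp(-M^{0.19})$.

For the large entries we go back one stage. At each time, $y_S\chi_j(t)=y_{S'}$ for some $S'\subset S$, and then
$$y_S\chi_jH_j=(y_{S'}\Pi_{j-1})\chi_{j-1}H_{j-1}.$$
Each vector $y_{S'}\Pi_{j-1}/C_1$ has norm at most one. By (23), its entries are at most $\|y_S\|_1M^{-2/5}\le M^{-3/10}$. Apply (26) to all $2^{|S|}$ of these vectors. This gives
$$\sup_t\|y_S\chi_jH_j\|\le C_2\gamma_{j-1}^2C_1^j,$$
except with probability $2^{M^{1/5}}\exp(-M^{0.59})$.

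Combine these bounds with (24) and (27). With probability at least $1-\exp(-M^{1/6})$,
$$\sup_t\|y\chi_jH_j\|\le2\sigma_j\le\omega2^{-j-1}.$$
The remaining event contributes at most $C_1^\ell\exp(-M^{1/6}/q)$ to the $L^q$ norm. For small $c$ and large $N$ this is at most $\omega2^{-\ell-1}$, which proves (28).

#### 7.2.6. Assembling the pieces

Let $\widetilde W$ be the sum of all the $\widetilde W^J$ and the restriction of $g(1)$ to the edge set. It agrees with $g(1)$ on $\Omega$.

By (20), (28) and $\theta^2\le1+\Lambda$, the last remainder satisfies
$$\|y\xi^{\ell+1}(1)\|_{L^q}\le C\theta\omega2^{-\ell}\|y\|\le C\omega\Lambda^{-1/2}\|y\|. \tag{29}$$
Taking a maximum over at most $8N$ variables costs a factor $(8N)^{1/q}\le e$ in $L^q$.

*Rows outside $\Omega$.* The first expression in (25), the overlap bound and (29) give, for large $N$,
$$\Big\|\max_{n\notin\Omega}\|\widetilde W_n\|\Big\|_{L^q}\le6\sum_{j\ge1}\tau_j+C\Lambda^{-1/2}\le\frac16.$$

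*The polynomial.* The second expression in (25), with (22), (29) and (11), gives
$$\big\|\,\|\widetilde W^J\|_*\big\|_{L^q}\le C\sqrt{M/N}\Big(\sum_{j\ge0}2^{j/2}\tau_j+\omega\Big)\le C\omega\sqrt{M/N}.$$
By (20) and (11), the edge set contributes at most $C\theta N^{-1/4}\le\omega$. Summing over $J$ completes (14).

*The integrand.* Let $y^J$ be the restriction of $y$ to $J$, and let $\hat y=(0,y^J)$. By the first expression in (25), the integrand of $y\widetilde W^J$ is
$$y_{\mathcal I\cap\Omega}-\sum_{j=0}^{\ell}(\hat y\Pi_j)\chi_jH_j+\sum_{j=1}^\ell\hat y\chi_jH_j.$$
The term with $j=0$ has norm at most $C_1\|y^J\|$, and (28) bounds the terms with $j\ge1$. So the supremum over time of the norm of this integrand is at most $C\|y^J\|$ in $L^q$.

This integrand is supported on $\mathcal I$. The intervals $\mathcal I$ and the edge set are disjoint, so the squared norms of their integrands add. Minkowski's inequality in $L^{q/2}$ and $\sum_J\|y^J\|^2\le6\|y\|^2$ now give (21). ∎

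### 7.3. Proof of Theorem 2

Index the frequencies by $f_k=k/K$. Let $\mathcal C_0,\dots,\mathcal C_{K-1}$ be the residue classes of the sensor indices modulo $K$. Each has $\lfloor N/K\rfloor$ or $\lceil N/K\rceil$ elements. On $\mathcal C_j$ the clean signal equals the constant row $S_j=\sum_ke^{2\pi ijk/K}x_k$.

(a) The rows $S_j$ are independent nondegenerate Gaussians. Suppose that $\mathcal C_j\subset\Omega$. Then $S_j$ is observed only through independent Gaussian noise, so its conditional law given $(Y,\Omega)$ has a density. Exact recovery then has conditional probability zero.

The probability that no class lies in $\Omega$ is at most
$$(1-\rho^{\lceil N/K\rceil})^K\le\exp(-K\rho^{\lceil N/K\rceil}).$$
For $K=\lceil(1+\delta)K_*\rceil$ we have $K\rho^{\lceil N/K\rceil}\ge\rho KN^{-1/(1+\delta)}\to\infty$.

(b) Let $\xi$ equal $-1$ with probability $1-\rho$, and an independent copy of $\upsilon$ otherwise. The bracket defining $I_L$ is $\mathbb Ee^{h\xi}$. It equals one at $h=0$, has negative slope there, and tends to infinity. It always exceeds $\rho$, since $\mathbb Ee^{h\upsilon}\ge1$. So its minimum is attained and lies in $(\rho,1)$, which gives $0<I_L<\log(1/\rho)$.

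For each $j$, choose a unit row vector $v_j$, depending only on $B$, such that $\sum_k\langle b_k,e^{-2\pi ijk/K}v_j\rangle\le0$. Add $te^{-2\pi ijk/K}v_j/K$ to each $x_k$, and subtract $tv_j$ from each $Z_n$ with $n\in\mathcal C_j$. The pair stays feasible. The right derivative of the objective at $t=0$ is at most $-\lambda\sum_{n\in\mathcal C_j}\xi_n$, where
$$\xi_n=\langle r_n,v_j\rangle\ \ (n\in\Omega),\qquad\xi_n=-1\ \ (n\notin\Omega).$$

Given $B$, the $\xi_n$ are independent copies of $\xi$. By Cramér's theorem, each class has a positive sum with probability
$$\exp\big(-(I_L+o(1))N/K\big)=N^{-1/(1+\delta)+o(1)}.$$
The $K=N^{1-o(1)}$ classes are independent, so with probability tending to one some class has a positive sum. In that case $(G,Z)$ is not optimal for any $\lambda>0$. ∎
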